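# Highest Refusal, Lowest Crossing: A Short Competitive Analysis of Nested Booking Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Ball and Queyranne determined the best competitive ratio for single-leg booking when orders may be partly accepted, and showed that both standard nesting and theft nesting attain it. We give a short, self-contained proof of their theorem for any finite set of positive fares and for any closed interval of positive fares. Both halves of the proof compare a policy's cumulative sales with the booking limits. At the highest fare that a nested policy refuses, the comparison gives the guarantee. At the lowest fare where an arbitrary policy, possibly randomized, is not ahead of the limits, the reverse comparison gives the matching bound. The same comparison also yields short proofs for indivisible unit orders.

---

A seller with $n$ seats receives orders one at a time and must answer each before seeing the next. The possible fares are known, but nothing is known about demand. Ball and Queyranne [2] asked what fraction of the offline optimal revenue can be guaranteed. When orders may be partly accepted and the fares are $f_1>\dots>f_m>0$, their answer is $1/\Delta$, where

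$$\Delta=m-\sum_{i=2}^m \frac{f_i}{f_{i-1}}.$$

When the fare may be any number in $[f_{\min},f_{\max}]$, with $f_{\min}>0$, the answer is $1/\Delta$ with $\Delta=1+\ln(f_{\max}/f_{\min})$. In both settings, two deterministic policies attain the ratio and no randomized policy exceeds it. These statements are Theorems 4–7 of [2], and Theorem 1 of [2] is the case $m=2$. We prove all of them with one identity, used twice. A small case shows the idea.

**Example:** *A flight has 110 seats and fares of \$200, \$300 and \$600, so that $1/\Delta=6/11$. The booking limits allow 60 sales at \$200, 80 at \$300 or less, and 110 in all. Why can no other policy do better?*

**Answer:** *Send 110 orders at each fare, cheapest first. A seller who follows the limits has earned exactly $6/11$ of the optimum at the end of each block. Now watch any rival. After some block, its cumulative sales are for the first time no larger than the limit, because it has only 110 seats. Stop there. The rival has sold no more seats than the limits allow, and at each cheaper fare its cumulative sales were larger. So it has earned no more.* □

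The guarantee is the mirror image of this argument. Once a nested policy has refused a fare, it has sold *at least* as many seats as the limit for that fare, and at each cheaper fare its cumulative sales are *no larger* than the limit.

Several other analyses are known. Lan, Gao, Ball and Karaesmen [5] use linear programming to treat a model with demand bounds. Zhou, Chakrabarty and Lukose [8] obtain the logarithmic ratio for online knapsack with small items. Ma, Simchi-Levi and Teo [6] and Sun, Nekouyan Jazi, Tan and Boutaba [7] attain $1/\Delta$ with randomized pricing policies, related to the price skimming of Eren and Maglaras [4]. Ahmadi-Javid and Mohammadi [1] recover the finite-fare ratio from a model with nested classes of resources.

Our proof has debts to this work. The booking limits, the increasing instances, and the separation of revenue above a critical fare come from [2]. Writing revenue as a sum over price levels is standard; it is used in [7], and [1] compares sales level by level for a generalization of theft nesting. The idea of raising the price until the player falls behind a reference policy goes back to the analysis of one-way trading by El-Yaniv, Fiat, Karp and Turpin [3]. Its deterministic two-fare form is Proposition 2 of [2]. Our contribution is the reduction of the whole theorem, for both nestings and both kinds of fare set, to one comparison and its reverse.

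We write $F$ for the fare set, and $f_{\min}>0$ and $f_{\max}$ for its endpoints. An *instance* is a nonempty finite sequence of orders, each with a fare in $F$ and a positive size. In the *continuous problem*, a policy may accept any part of an order, up to a total quantity of $n>0$. It does not know when the sequence will end. Its revenue is $v$, and the offline optimal revenue is $v^*$. Its *competitive ratio* is the infimum of $E[v]/v^*$ over all instances, which are fixed before any random choices are made.

Section 1 contains the complete proof and compares it with earlier ones. Section 2, which the proof does not need, treats indivisible orders. Section 3 concludes.

## 1 Multiple Fare Classes and Bid Prices

### 1.1 Limits and policies

The booking limits form a nondecreasing function $Q$ on $[0,f_{\max}]$, equal to $0$ below $f_{\min}$ and to $n$ at $f_{\max}$. For $m$ fare classes, put $f_{m+1}=0$ and

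$$Q(t)=\frac n\Delta\sum_{i:\,f_i\le t}\Big(1-\frac{f_{i+1}}{f_i}\Big),\qquad \Delta=\sum_{i=1}^m\Big(1-\frac{f_{i+1}}{f_i}\Big). \tag{1}$$

For an interval of fares (*bid price control*), put

$$Q(t)=\frac n\Delta\Big(1+\ln\frac t{f_{\min}}\Big)\ \text{ for } t\in F,\qquad \Delta=1+\ln\frac{f_{\max}}{f_{\min}}. \tag{2}$$

In both cases $\Delta\ge1$. The numbers $n-Q(f)$ are the protection levels in equations (7) and (15) of [2].

Let $N$ be the total quantity sold, let $L(t)$ be the quantity sold at fares at most $t$, and let $S(t)=N-L(t)$. A seat sold at fare $f$ is counted in $S(t)$ exactly when $t<f$. Hence the revenue of any policy is

$$v=\int_0^{f_{\max}}S(t)\,dt. \tag{3}$$

Each of the two policies accepts the largest part $x$ of an order with fare $f$ that passes its test, and accepts nothing if no part passes.

**Protection level control (standard nesting):** $\;L(t)+x\le Q(t)$ for all $t\in[f,f_{\max}]$.

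**Order quantity control (theft nesting):** $\;N+x\le Q(f)$.

In [2] the second test is written $P(N+x)\le f$, where $P(q)=\min\{g\in F:Q(g)\ge q\}$. This is the same condition.

We need only one calculation.

**Lemma 1** *For every $p\in F$,*

$$\int_0^p\big(Q(p)-Q(t)\big)\,dt=\frac{np}{\Delta}.$$

**Proof.** In case (1), the jump of $Q$ at a fare $f_i\le p$ contributes $f_i$ times its height, which is $(n/\Delta)(f_i-f_{i+1})$. These terms telescope. In case (2), the left side is $pQ(p)-\int_0^pQ$. It equals $nf_{\min}/\Delta$ at $p=f_{\min}$, and its derivative is $pQ'(p)=n/\Delta$. □

### 1.2 Derivation of results

**Theorem 1** *For the continuous problem with fare set and $\Delta$ as in (1) or (2), every online policy, deterministic or randomized, has competitive ratio at most $1/\Delta$. This holds even if all orders have size one.*

**Proof.** First let $F$ be finite. Send $\lceil n\rceil$ unit orders at each fare, cheapest first, and let $\bar L(t)$ be the expected quantity sold at fares at most $t$. Since $\bar L(f_{\max})\le n=Q(f_{\max})$, we may define

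$$p=\text{the lowest fare with }\bar L(p)\le Q(p).$$

Then $\bar L(t)\ge Q(t)$ for all $t<p$, because both functions start at zero and change only at fares.

Let $I_p$ be the instance that ends after the orders with fare $p$. An online policy treats these orders as it did in the full sequence. By (3) and Lemma 1, on $I_p$ we have

$$E[v]=\int_0^p\big(\bar L(p)-\bar L(t)\big)\,dt\;\le\;\int_0^p\big(Q(p)-Q(t)\big)\,dt=\frac{np}\Delta=\frac{v^*}\Delta .$$

For an interval, let $r=f_{\min}/f_{\max}$ and use only the fares $f_{\max}r^{j/k}$, $j=0,\dots,k$. Their value of $\Delta$ is $1+k(1-r^{1/k})$, which tends to $1-\ln r$ as $k\to\infty$. □

**Theorem 2** *For the continuous problem with $Q$ and $\Delta$ as in (1) or (2), protection level control and order quantity control both have competitive ratio exactly $1/\Delta$.*

**Proof.** The second test implies the first, since $L(t)\le N$ and $Q(f)\le Q(t)$ for $t\ge f$. So both policies sell only what passes the first test, and both sell at least what passes the second. At the end of any instance, therefore:

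* (a) $L(t)\le Q(t)$ for every $t$ (in particular $N\le n$);
* (b) $N\ge Q(f)$ if any part of an order with fare $f$ was refused.

If nothing was refused, then $v=v^*$. Otherwise define

$$p=\text{the highest fare at which anything was refused}.$$

Let $S^*(t)\le n$ be the quantity that an offline optimum sells at fares above $t$. For $t<p$, (a) and (b) give $S(t)=N-L(t)\ge Q(p)-Q(t)$. For $t\ge p$, every order with fare above $t$ was accepted in full, so $S(t)\ge S^*(t)$. By (3), Lemma 1 and $\Delta\ge1$,

$$v\;\ge\;\frac{np}\Delta+\int_p^{f_{\max}}S^*(t)\,dt\;\ge\;\frac1\Delta\int_0^{f_{\max}}S^*(t)\,dt=\frac{v^*}\Delta .$$

Theorem 1 shows that the ratio is no larger. □

This completes the proof of the theorem of Ball and Queyranne. The argument applies equally to any policy that satisfies (a) and (b), such as one that switches between the two nestings from order to order.

### 1.3 Comparison with other proofs

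*The upper bound.* Earlier proofs for $m$ fares combine the inequalities for all the instances $I_p$. In [2] this is done with Yao's principle and an explicit probability distribution, and in [5] with a linear program. The shortest versions we know use summation by parts [1, Theorem 1] or Gronwall's inequality [7, Lemmas 2 and 4]. The proof of Theorem 1 names one bad instance. It needs no weights and no calculation beyond Lemma 1, which the guarantee requires anyway. Randomization costs nothing, because $p$ is chosen from expected sales.

*The guarantee.* In [2], the two policies and the two kinds of fare set receive four separate treatments, divided into cases. Standard nesting with bid prices also requires an iterative rearrangement of overlapping intervals. The proof in [5], for its more general model, passes through a reduction to extreme instances. So does the proof in [1, Theorem 2], which constructs a comparison instance and uses a descending induction on the classes. The short analyses in [6] and [7] of randomized pricing show that $1/\Delta$ is attainable, but they concern different policies.

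The proof of Theorem 2 never reorders, modifies or replaces the instance. Properties (a) and (b) concern only the final sales, and subtracting one from the other gives the inequality needed at every price level below $p$. This is why one argument serves for all four combinations of policy and fare set.

## 2 Discrete Booking

In the *discrete problem*, $n$ is an integer, all orders have size one, and each is accepted or refused whole. Theorem 1 still applies.

Call $K:[0,f_{\max}]\to[0,n]$ a *limit function* if it is nondecreasing and vanishes below $f_{\min}$. When $F$ is finite, we also require it to be constant on each $[f_{i+1},f_i)$. Put

$$W_K(p)=\int_0^p\big(K(p)-K(t)\big)\,dt,\qquad c(K)=\inf_{p\in F}\frac{W_K(p)}{np}\le 1.$$

Repeat the proof of Theorem 2 with $K$ in place of $Q$, using $W_K(p)\ge c(K)\,np$ in place of Lemma 1. It shows that both policies with limits $K$ have ratio at least $c(K)$. If $K$ is integer valued, they never split a unit order.

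**Proposition 1** *Consider the discrete problem.*

*(i) For either kind of fare set, both policies with limits $\lfloor Q\rfloor$ have competitive ratio at least $1/\Delta-1/n$.*

*(ii) For finite $F$, the best ratio of a deterministic policy is the maximum of $c(K)$ over integer-valued limit functions. Both policies attain it with a maximizing $K$.*

**Proof.** For (i), $\lfloor Q(p)\rfloor-\lfloor Q(t)\rfloor\ge Q(p)-Q(t)-1$, so $W_{\lfloor Q\rfloor}(p)\ge np/\Delta-p$.

For (ii), run any deterministic policy on the increasing sequence from Theorem 1. Its cumulative sales $L$ form an integer-valued limit function, and it earns $W_L(p)$ on $I_p$. So its ratio is at most $c(L)$, which both nested policies guarantee with limits $L$. □

The bound in (i) exceeds the bound $\rho-1/(\rho n+1)$ obtained with different limits in Theorem 8 of [2], whose hypotheses include $\rho<1/\Delta$ and $\rho n+1\le n$. The best deterministic ratio for an interval is given in [7]. Part (ii) extends Theorem 2 of [2] to $m$ fares; the optimality of integer limits is also established in [1].

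Randomization removes the rounding loss, as is known from [2] for two fares and from [5] and [1] for $m$ fares. For standard nesting, only the mean of the limits matters.

**Proposition 2** *Let $F$ be finite, and let $K$ be a random limit function with mean $\bar K$, drawn before the first order. Protection level control with limits $K$ has competitive ratio $c(\bar K)$. This equals $1/\Delta$ if and only if $\bar K=Q$. In particular, $K=\lfloor Q+U\rfloor$, with $U$ uniform on $[0,1)$, attains $1/\Delta$ in the discrete problem.*

For two fares this gives Theorem 3 of [2]. The proof is in the Appendix.

## 3 Conclusions

The optimality of nested booking limits in the continuous problem rests on one area, $\int_0^p(Q(p)-Q(t))\,dt=np/\Delta$. A nested policy collects at least this area at the highest fare it refuses. On an increasing sequence, any policy collects at most this area, in expectation, at the first fare where it is not ahead of the limits. We have not considered the dynamic policies of [2] or the demand bounds of [5], and it would be interesting to know whether an equally short comparison works for them.

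## References

[1] Ahmadi-Javid, A., and M. Mohammadi. "Optimal Threshold Policies for Online Matching with Nested Classes of Vertices: Allocation Applications in Last-Mile Delivery and Revenue Management." Preprint, arXiv:2612.51036.

[2] Ball, M. O., and M. Queyranne, 2006. "Toward Robust Revenue Management: Competitive Analysis of Online Booking." Working Paper RHS-06-021, University of Maryland. Journal version: *Operations Research*, **57** (2009), 950–963. Our citations follow the numbering of the working paper.

[3] El-Yaniv, R., A. Fiat, R. M. Karp and G. Turpin, 2001. "Optimal Search and One-Way Trading Online Algorithms." *Algorithmica*, **30**, 101–139.

[4] Eren, S., and C. Maglaras, 2010. "Monopoly Pricing with Limited Demand Information." *Journal of Revenue and Pricing Management*, **9**, 23–48.

[5] Lan, Y., H. Gao, M. O. Ball and I. Karaesmen, 2008. "Revenue Management with Limited Demand Information." *Management Science*, **54**, 1594–1609.

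[6] Ma, W., D. Simchi-Levi and C.-P. Teo, 2021. "On Policies for Single-Leg Revenue Management with Limited Demand Information." *Operations Research*, **69**, 207–226.

[7] Sun, B., H. Nekouyan Jazi, X. Tan and R. Boutaba, 2024. "Static Pricing for Online Selection Problem and its Variants." arXiv:2410.07378.

[8] Zhou, Y., D. Chakrabarty and R. Lukose, 2008. "Budget Constrained Bidding in Keyword Auctions and Online Knapsack Problems." *Proceedings of WINE 2008*, 566–576.

## Appendix

**Proof of Proposition 2.** Fix an instance with fares $O_1,O_2,\dots$, and let $y_k$ be the quantity of order $k$ accepted by an offline optimum. Fix also a realization of $K$. Let $p$ be the highest fare with $L(p)=K(p)$ at the end of the run, or $p=0$ if there is none.

A refusal at fare $f$ requires a tight limit at some fare $g\ge f$, and a tight limit stays tight. So all orders with fare above $p$ are accepted in full. Since $L\le K$, the sales at fares up to $p$ earn $W_L(p)\ge W_K(p)$. Now $W_K$ is nondecreasing, $W_K(f)\le nf$, and $\sum_k y_k\le n$. Hence

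$$v\;\ge\;W_K(p)+\sum_{k:\,O_k>p}y_kO_k\;\ge\;\frac1n\sum_k y_k\,W_K(O_k).$$

The right side does not involve $p$ and is linear in $K$. Taking expectations gives

$$E[v]\;\ge\;\frac1n\sum_k y_k\,W_{\bar K}(O_k)\;\ge\;c(\bar K)\,v^*.$$

On $I_p$, for any fare $p$, the policy sells up to each limit in turn, so $E[v]=W_{\bar K}(p)$ while $v^*=np$. The ratio is therefore exactly $c(\bar K)$.

Lemma 1 gives $c(Q)=1/\Delta$. Suppose that $\bar K\ne Q$. If $\bar K(p)<Q(p)$ at some fare, take the lowest such $p$. Then $\bar K\ge Q$ below $p$, so $W_{\bar K}(p)<W_Q(p)$. Otherwise $\bar K\ge Q$ everywhere, with equality at $f_1$ and strict inequality on some interval below $f_1$. Then $W_{\bar K}(f_1)<W_Q(f_1)$. In either case $c(\bar K)<1/\Delta$.

Finally, when $n$ is an integer, $\lfloor Q+U\rfloor$ is an integer-valued limit function with mean $Q$. □
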